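# Every Static Optimistic Regret Bound Extends to Dynamic Regret in Normed Vector Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Liu bound the dynamic regret of optimistic strategies in normed vector space through $\phi$-convex regularizers, so their bounds see only the norms of the prediction errors. We replace $\phi$-convexity by a condition that is also necessary. Any static regret bound on the unit ball, with any dependence on the sequence of nonzero errors, then extends to dynamic regret at the price of an absolute constant. The strategy knows neither the path length nor the size of the errors. When the dual space is UMD, its regret on a ball is at most a constant times the empirical Rademacher complexity of the comparator class at the realized errors. This is optimal for each error sequence, up to its signs, and it can be polynomially smaller than every bound based on norms.

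## 1 Introduction

Online convex optimization (Zinkevich, 2003) is a game of $T$ rounds. In round $t$ the learner receives an estimate $\widehat x_t^*$ of the coming subgradient and picks $x_t\in C$. A convex loss $\varphi_t$ is then revealed, with a subgradient $x_t^*$ at $x_t$. Performance against comparators $z_t\in C$ is measured by
$$\operatorname{regret}(z_1,\dots,z_T):=\sum_{t=1}^T\varphi_t(x_t)-\sum_{t=1}^T\varphi_t(z_t).$$
Bounds are stated in terms of the prediction errors and the path length,
$$e_t:=\widehat x_t^*-x_t^*,\qquad P:=\sum_{t=2}^T\|z_t-z_{t-1}\|.$$

The main theorem of Meng and Liu (2021) treats a relaxed form of optimistic dual averaging with a $\phi$-convex regularizer. For the unrelaxed strategy, a regularizer of range $R$, a constant step size $\eta$ and a fixed comparator, it gives
$$\frac1\eta\Big(R+\sum_{t=1}^T\phi^\star(\eta\|e_t\|)\Big),\tag{1}$$
less a nonnegative term that depends on the iterates. This has three limitations. The directions of the errors play no role. The step size has to be tuned. Finally, each move of the comparator is charged through a dual iterate, whose norm can grow linearly in $t$.

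Other work addresses the last two points, mostly in Euclidean space. Zhang et al. (2018) obtained the minimax rate $\sqrt{T(1+P)}$. Jadbabaie et al. (2015) and Zhao et al. (2020) added optimism. Mhaisen and Iosifidis (2025) obtained $O\big((1+\sqrt P)(\sum_t\|e_t\|^2)^{1/2}\big)$ for known $P$. Pasteris et al. (2024) convert static bounds of order $\sqrt T$ into optimal switching bounds, and Wang et al. (2026) convert switching bounds into dynamic bounds that are optimal up to logarithms. These guarantees depend only on the horizon or on norms.

Bounds that see directions are best understood for static regret. Foster et al. (2017) attain the empirical Rademacher complexity for supervised linear prediction in UMD spaces, up to logarithmic terms, with a fixed comparator and no estimates. On the simplex, Chen et al. (2021) give optimistic coordinatewise bounds that allow switches, with factors of $\log T$. We know of no earlier bound that attains the empirical Rademacher complexity against moving comparators in UMD spaces.

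We prove the following.

- **A transfer theorem.** Suppose some strategy has static regret at most $\Theta(e_1,\dots,e_T)$ on the unit ball. Then one strategy has dynamic regret at most an absolute constant times $\max\sum_i\Theta(e_{I_i})$ for all $P$ at once, where the maximum is over at most $1+\lfloor P/2\rfloor$ disjoint intervals (Theorem 10 and Corollary 11). No logarithm or Lipschitz constant appears.
- **The tightest bound in UMD spaces.** On a ball, the regret is at most a constant times the empirical Rademacher complexity of the paths of length $P$. Every valid bound that ignores the signs of the errors is at least this large. In $\ell_p$ with $1<p<\infty$ and $p\ne2$, the gain over all norm-based bounds can be a power of $T$ (Section 6.1).
- **Explicit bounds.** For bounded $\phi$-convex regularizers we extend (1) to moving comparators, with the best $\eta$ in hindsight and no bound on the subgradients of the regularizer. We also obtain a matrix-variance bound (Sections 6.2 and 6.3).

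## 2 Preliminaries

Let $E$ be a real normed space with closed unit ball $\mathbb B$ and dual $E^*$. A superscript $\star$ denotes the Fenchel conjugate. We write $\chi_C$ for the $0/+\infty$ indicator of $C$, so $\chi_C^\star$ is its support function. Subgradients of functions on $E^*$ are taken in $E^{**}$. The symbol $\lesssim$ hides an absolute constant.

For a finite sequence $e$ in $E^*$, we write $e_I$ for its restriction to an interval $I$, and $(e,f)$ for a concatenation.

**Definition 1 (Error Functional).** An error functional is a map $\Theta$ from finite sequences in $E^*$ to $[0,\infty)$ such that

- (E1) $\Theta(\varnothing)=0$, and deleting zero terms does not change $\Theta$;
- (E2) $\Theta(e_I)\le\Theta(e)$ for every interval $I$;
- (E3) $\Theta(h)\ge\|h\|$ for every one-term sequence $h$.

For $k\ge1$, put
$$\Theta^{[k]}(e):=\max\Big\{\sum_{i=1}^m\Theta(e_{I_i})\ \Big|\ m\le k,\ I_1,\dots,I_m\text{ disjoint intervals}\Big\}.$$

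**Definition 2 (Static Bound).** $\Theta$ is a static bound if, for each horizon $T$, some strategy on $\mathbb B$ guarantees $\sum_t\langle x_t^*,x_t-z\rangle\le\Theta(e_1,\dots,e_T)$ for all $z\in\mathbb B$, all estimates and all linear losses.

**Remark 3.** For static bounds only (E1) is a restriction. Replacing $\Theta(e)$ by $\max_I\Theta(e_I)$ gives (E2) and leaves $\Theta^{[k]}$ unchanged. For (E3), play one round with estimate $h/2$. The error may be zero, so (E1) forces $\langle h,x_1\rangle=-\|h\|$. If the error is $h$, the regret is then $\|h\|$.

The next notion takes the place of $\phi$-convexity.

**Definition 4 (Potential).** A potential for $\Theta$ is a family of functions $V_c(\cdot\,;e)\colon E^*\to\mathbb R$, indexed by $c>0$ and by sequences with $\Theta(e)\le c$, such that

- (P1) $V_c(\cdot\,;e)$ is convex, weak\* lower semicontinuous and $1$-Lipschitz;
- (P2) $\|y\|-c\le V_c(y;e)\le\|y\|$;
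- (P3) if $\Theta(e,h)\le c$ and $w\in\partial V_c(y;e)$, then $V_c\big(y+h;(e,h)\big)\le V_c(y;e)+\langle h,w\rangle$.

**Remark 5.** The conjugate of a $\phi$-convex function pays for an error by dropping by a constant that depends on the error's norm. A potential may instead change shape. The idea comes from the Burkholder method (Burkholder, 1984; Foster et al., 2018). Convexity in $y$ is what will make the estimates free of charge.

Let $f=(f_1,\dots,f_n)$ be an $E^*$-valued sequence adapted to a filtration $(\mathcal F_t)$ on a finite probability space, with $\mathcal F_0$ trivial. We call such an $f$ *simple*, and put $M(f):=\sum_t\big(f_t-\mathbb E[f_t\mid\mathcal F_{t-1}]\big)$.

**Lemma 6.** Let $\Theta$ be an error functional. If $\Theta$ is a static bound, then
$$\mathbb E\|M(f)\|\le\big(\mathbb E\,\Theta(f)^2\big)^{1/2}\quad\text{for every simple }f.\tag{2}$$
If (2) holds, then $\Theta$ has a potential.

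Proofs omitted from the main text are in the appendices.

## 3 Online Convex Optimization

Let $C\subset a+\rho\mathbb B$ be nonempty, convex and weakly compact. This includes compact convex sets, and closed bounded convex sets in reflexive spaces. The vectors $\widehat x_t^*$ and $x_t^*$ may have any size and may be chosen adaptively. By convexity,
$$\operatorname{regret}(z_1,\dots,z_T)\le\sum_{t=1}^T\langle x_t^*,x_t-z_t\rangle,$$
and all our upper bounds apply to the right-hand side.

Passing from $C$ to $(C-a)/\rho$ divides this sum and $P$ by $\rho$. We therefore describe and analyze the strategy for $a=0$ and $\rho=1$.

## 4 Strategies

Fix an error functional $\Theta$ with a potential, and an integer $J$ with $2^J\ge T$. The strategy $S_\Theta$ runs the potential at $J+1$ scales, restarts each copy when its scale is exceeded, and mixes the copies.

**Epochs.** While $\Theta(e_{[1,t-1]})=0$, the strategy plays a minimizer of $\langle\widehat x_t^*,\cdot\rangle$ over $C$. The remaining rounds are divided into epochs. An epoch that starts in round $s$ has budget $H=2\Theta(e_{[1,s-1]})$. It ends with the first round $t$ such that $\Theta(e_{[1,t]})>H$, or with round $T$.

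**Levels.** Within an epoch, level $j\in\{0,\dots,J\}$ has scale $c_j=2^{-j}H$. It holds a vector $y_{t,j}\in E^*$, a list of errors and a score $X_{t,j}$. These start the epoch at $0$, $\varnothing$ and $0$. We write $V_{t,j}$ for the potential at scale $c_j$ with the current list.

**Weights.** Let $1/\alpha_j=160(j+1)(j+2)c_j$. For $X\in\mathbb R^{J+1}$ define
$$F_J=X_J,\qquad F_j=\frac1{\alpha_j}\ln\frac{\exp(\alpha_jX_j)+\exp(\alpha_jF_{j+1})}2\quad(j<J),\qquad F=F_0.$$
The weights in round $t$ are $\lambda_t=\nabla F(X_t)$.

**Decision.** Choose
$$\begin{aligned}
&u_t\in\arg\min_{u\in E^*}\ 5\sum_j\lambda_{t,j}V_{t,j}(y_{t,j}+u)+\chi_C^\star(-\widehat x_t^*-u),\\
&x_t=5\sum_j\lambda_{t,j}w_{t,j}\in\partial\chi_C^\star(-\widehat x_t^*-u_t),\qquad w_{t,j}\in\partial V_{t,j}(y_{t,j}+u_t).
\end{aligned}\tag{3}$$

**Update.** Put $v_t=u_t+e_t$ and $\check y_{t,j}=y_{t,j}+v_t$, and append $e_t$ to every list.

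- Level $j$ *overflows* if its list now has $\Theta>c_j$.
- It *restarts* if it overflows or if $\|\check y_{t,j}\|>2c_j$.
- A restart empties the list and sets $y_{t+1,j}=0$. Without a restart, $y_{t+1,j}=\check y_{t,j}$.

The scores change by
$$X_{t+1}=X_t+r_t-20b_t,\qquad r_{t,j}=\|\check y_{t,j}\|\,\mathbf 1_{\text{restart}},\qquad b_{t,j}=(c_j+2\|e_t\|)\,\mathbf 1_{\text{overflow}}.$$
At the start of every round, therefore, $\|y_{t,j}\|\le2c_j$ and the list of level $j$ has $\Theta\le c_j$.

**Lemma 7.** The choices in (3) exist and $x_t\in C$. For all $z\in C$,
$$\langle x_t^*,x_t-z\rangle\le\langle v_t,z-x_t\rangle.$$

The next lemma bounds both the cost of mixing and the movement of the weights by first-order quantities. This matters because the usual second-order terms involve $\sum_t\|e_t\|^2$, which $\Theta$ need not control.

**Lemma 8.** The vector $\nabla F(X)$ is a probability vector, $F(0)=0$, and $F(X)\ge\max_jX_j-1775H$.

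Let $r,b\in[0,\infty)^{J+1}$ and $G=r-20b$. Suppose some $m\in\mathbb R$ satisfies $|G_j-m|\le44c_j$ for all $j$. Then $\lambda=\nabla F(X)$ and $\lambda'=\nabla F(X+G)$ satisfy
$$F(X+G)-F(X)\le\langle\lambda,2r-10b\rangle,\qquad\sum_jc_j|\lambda_j'-\lambda_j|\le\frac1{40}\langle\lambda,r+20b\rangle.$$

**Remark 9.** Rule (3) adds the same normal vector of $C$ to the estimate and to the loss, as in the constrained optimism of Cutkosky (2019). Nested exponential weights with scale-dependent rates appear in Cesa-Bianchi et al. (2017) and Pasteris et al. (2024). Charging the movement of weights to first-order losses goes back to Blum and Burch (2000). Cutting a path at exit times on every scale is familiar from variational inequalities for martingales (Pisier and Xu, 1988).

## 5 Regret Analysis

**Theorem 10 (Dynamic Regret for $S_\Theta$).** Let $\Theta$ be an error functional with a potential. For all $z_1,\dots,z_T\in C$, with $e=(e_1,\dots,e_T)$ and $k=1+\lfloor P/(2\rho)\rfloor$, the strategy $S_\Theta$ satisfies
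$$\operatorname{regret}(z_1,\dots,z_T)\le\rho\big(68\,\Theta^{[k]}(e)+7250\,\Theta(e)\big)\lesssim\rho\,\Theta^{[k]}(e).$$

*Proof.* Take $a=0$ and $\rho=1$. In Steps 1 to 3 we fix an epoch $[s,n]$ with budget $H$. Sums run over this epoch, and the index $n+1$ refers to the state after its last update. Let $P'$ be the path length inside the epoch.

*Step 1: the comparator.* We have $v_t=y_{t+1,j}-y_{t,j}+\check y_{t,j}\mathbf 1_{\text{restart}}$ and $y_{s,j}=0$. Summation by parts gives, for every $j$,
$$\begin{aligned}
\sum_t\langle v_t,z_t\rangle
&\le\sum_tr_{t,j}+\langle y_{n+1,j},z_n\rangle+\sum_{t>s}\langle y_{t,j},z_{t-1}-z_t\rangle\\
&\le\sum_tr_{t,j}+2c_j(1+P').
\end{aligned}\tag{4}$$

*Step 2: one level.* Put $Z_{t,j}=V_{t,j}(y_{t,j})$. By (P2), $-c_j\le Z_{t,j}\le2c_j$, and $Z_{t,j}\le0$ whenever $y_{t,j}=0$. We claim that
$$\langle v_t,w_{t,j}\rangle\ge Z_{t+1,j}-Z_{t,j}+\tfrac12r_{t,j}-b_{t,j}.\tag{5}$$
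Convexity gives
$$\langle u_t,w_{t,j}\rangle\ge V_{t,j}(y_{t,j}+u_t)-Z_{t,j}.\tag{6}$$

Suppose the level does not overflow, and let $V'$ be its potential with $e_t$ appended to the list. Then (6) and (P3) give $\langle v_t,w_{t,j}\rangle\ge V'(\check y_{t,j})-Z_{t,j}$. Without a restart, this is (5). With a restart we have $r_{t,j}>2c_j$, so $V'(\check y_{t,j})\ge r_{t,j}-c_j\ge r_{t,j}/2$. Since $Z_{t+1,j}\le0$, (5) follows.

Suppose the level overflows. Then (6), (P2) and $\|w_{t,j}\|\le1$ give
$$\langle v_t,w_{t,j}\rangle\ge\|y_{t,j}+u_t\|-c_j-Z_{t,j}-\|e_t\|\ge r_{t,j}-b_{t,j}-Z_{t,j}.$$
Again $Z_{t+1,j}\le0$, so (5) holds.

*Step 3: the mixture.* We first check that
$$\big|r_{t,j}-\|v_t\|\big|\le4c_j,\qquad\big|b_{t,j}-2\|e_t\|\big|\le2c_j.$$
With a restart, the first difference is at most $\|y_{t,j}\|\le2c_j$. Without one, it equals $\|v_t\|\le\|y_{t,j}\|+\|\check y_{t,j}\|\le4c_j$. With an overflow, the second difference equals $c_j$. Without one, $\|e_t\|\le c_j$ by (E2) and (E3).

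Hence Lemma 8 applies in every round, with $m=\|v_t\|-40\|e_t\|$. Summation by parts and the movement bound give
$$\begin{aligned}
\sum_t\langle\lambda_t,Z_{t+1}-Z_t\rangle
&=\langle\lambda_{n+1},Z_{n+1}\rangle-\langle\lambda_s,Z_s\rangle-\sum_t\langle\lambda_{t+1}-\lambda_t,Z_{t+1}\rangle\\
&\ge-H-\frac1{20}\sum_t\langle\lambda_t,r_t+20b_t\rangle.
\end{aligned}$$
Multiply (5) by $5\lambda_{t,j}$ and sum over $t$ and $j$. Using Lemma 8 again, we get for every $j$
$$\begin{aligned}
\sum_t\langle v_t,x_t\rangle
&\ge\sum_t\big\langle\lambda_t,\tfrac94r_t-10b_t\big\rangle-5H\\
&\ge F(X_{n+1})-5H\ \ge\ \sum_t(r_{t,j}-20b_{t,j})-1780H.
\end{aligned}\tag{7}$$

When level $j$ overflows in round $t$, its list is $e_I$ for an interval $I$ ending at $t$. Let $\mathcal O_j$ be the family of these intervals, which are disjoint. Each has $\Theta(e_I)>c_j$ and $\Theta(e_I)\ge\|e_t\|$, so $b_{t,j}\le3\Theta(e_I)$. Lemma 7, (4) and (7) now yield
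$$\sum_{t=s}^n\langle x_t^*,x_t-z_t\rangle\le60\sum_{I\in\mathcal O_j}\Theta(e_I)+2c_jP'+1782H\qquad\text{for every }j.\tag{8}$$

*Step 4: all epochs.* Before the first epoch, each round costs at most $2\|e_t\|$, and only the last of these errors can be nonzero. These rounds cost at most $2\Theta(e)$ in total.

The budgets more than double from one epoch to the next, and each is at most $2\Theta(e)$. Their sum is thus at most $4\Theta(e)$.

Put $\bar c=\Theta^{[k]}(e)/k$. In each epoch, apply (8) with the smallest $j$ such that $c_j\le2\bar c$. Such a level exists, because $k\le T$ and $c_J\le2\Theta(e)/T\le2\bar c$. Since $P<2k$, the terms $2c_jP'$ add up to at most $8\Theta^{[k]}(e)$. It remains to add up the overflows.

- In epochs where $j>0$ we have $c_j>\bar c$. Their overflow intervals are disjoint, and each has $\Theta(e_I)>\bar c$. By the definition of $\Theta^{[k]}$ there are fewer than $k$ of them in all. Their total is therefore at most $\Theta^{[k]}(e)$.
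- In epochs where $j=0$, an overflow in round $t$ forces $\Theta(e_{[1,t]})>H$ and ends the epoch. The values $\Theta(e_{[1,t]})$ at successive such rounds more than double. These intervals therefore contribute at most $2\Theta(e)$.

Altogether, the regret is at most $(60+8)\Theta^{[k]}(e)+(120+4\cdot1782+2)\Theta(e)$. ∎

Lemma 6 and Theorem 10 together give the transfer principle.

**Corollary 11 (From Static to Dynamic Regret).** If the error functional $\Theta$ is a static bound, then one strategy has dynamic regret $\lesssim\rho\,\Theta^{[k]}(e)$ for all comparator sequences at once. If $E$ is reflexive, the following are equivalent up to multiplying $\Theta$ by an absolute constant:

- (a) $\Theta$ is a static bound;
- (b) $\Theta$ satisfies (2);
- (c) $\Theta$ has a potential;
- (d) $\Theta^{[k]}$ is an attainable dynamic regret bound on $\mathbb B$.

*Proof.* Lemma 6 gives (a)⇒(b)⇒(c), and with Theorem 10 the first assertion. In a reflexive space $\mathbb B$ is weakly compact, so (c)⇒(d). Taking $P=0$ gives (d)⇒(a). ∎

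**Remark 12.** The horizon enters only through $J$, and the bound does not depend on $J$. Regard each strategy as a map from histories of subgradients and estimates to $C$. Pointwise weak limits along a free ultrafilter in $J$ preserve the linearized bound, and give one strategy that works for all $T$.

The slack in (6) is a generalized Bregman divergence. Keeping it gives a subtraction term of the kind found in Meng and Liu (2021). The two terms are evaluated at different iterates, and we do not compare them.

## 6 Instantiations

We apply Theorem 10 to three error functionals.

### 6.1 $\Theta$ is the Rademacher Average

Let $\varepsilon_t$ be independent uniform signs, and put
$$\mathcal R(e):=\mathbb E\Big\|\sum_t\varepsilon_te_t\Big\|,\qquad
\operatorname{Rad}(e,P):=\mathbb E\sup_z\sum_t\varepsilon_t\langle e_t,z_t\rangle.$$
The supremum is over sequences in $C$ of path length at most $P$. Thus $\operatorname{Rad}(e,P)$ is the empirical Rademacher complexity of the comparator class.

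We use the following standard fact (Hytönen et al., 2016, Chapter 4). If $E^*$ is a UMD space, then it is reflexive, and there is $\beta\in[1,\infty)$ such that
$$\mathbb E\Big\|\sum_i\tau_i\xi_i\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_i\xi_i\Big\|^2\tag{9}$$
for all finite $E^*$-valued martingale difference sequences $(\xi_i)$ in $L_2$ and all predictable signs $(\tau_i)$. Examples are the spaces $L_p$ and the Schatten classes for $1<p<\infty$.

**Corollary 13 (Dynamic Regret in UMD Space).** Let $E$ be a Banach space whose dual is UMD. Then $\Theta=\sqrt2\beta\mathcal R$ has a potential, and $S_\Theta$ has regret $\lesssim\beta\rho\,\mathcal R^{[k]}(e)$. If $C=a+\rho\mathbb B$, then
$$\operatorname{regret}(z_1,\dots,z_T)\lesssim\beta\operatorname{Rad}(e,P).$$

The matching lower bound is the usual random-sign argument.

**Proposition 14.** Fix $e$, $P$ and a strategy, which may know both. There is a game with errors $\pm e_1,\dots,\pm e_T$ in which the supremum of the regret over paths of length at most $P$ is at least $\operatorname{Rad}(e,P)$.

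*Proof.* Use zero estimates and the linear losses $x_t^*=-\varepsilon_te_t$. The learner's expected loss is zero, so the expected supremum of the regret equals $\operatorname{Rad}(e,P)$. Some choice of signs attains at least this mean. ∎

**Remark 15.** Consider any valid regret bound on a ball that depends on $(e,P)$ and is unchanged by sign changes of the $e_t$. By Proposition 14, Corollary 13 matches or beats it on every sequence, up to a factor $O(\beta)$. This covers every bound in terms of $P$ and the norms $\|e_t\|$, whichever regularizer and step sizes produced it.

The gain can be polynomial. Let $E^*=\ell_p$ with $2<p<\infty$, let $C=\mathbb B$, and let the errors be unit vectors with disjoint supports. Then $\mathcal R(e_I)=|I|^{1/p}$, so our regret is $O_p(k^{1-1/p}T^{1/p})$. A norm-based bound must also cover equal unit errors, for which Khintchine's inequality gives $\operatorname{Rad}(e,P)\ge\sqrt{kT}/2$. The ratio is at least of order $(T/k)^{1/2-1/p}$. For $1<p<2$, exchanging the two examples gives the ratio $(T/k)^{1/p-1/2}$.

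### 6.2 $\Theta$ is an Orlicz Norm

Following Meng and Liu (2021), put $B_\psi(x,y):=\psi(x)+\psi^\star(y)-\langle y,x\rangle$. A function $\psi$ with domain $C$ is $\phi$-convex if $B_\psi(x',y)\ge\phi(\|x'-x\|)$ for all $x'$ whenever $y\in\partial\psi(x)$. Here $\phi$ is convex with $\phi(0)=0$, and we assume $\phi>0$ on $(0,\infty)$.

Assume that the supremum defining $\psi^\star$ is always attained, as their hypotheses guarantee. Fix $a\in C$ and $a^\psi\in\partial\psi(a)$, and assume $R:=\sup_{z\in C}B_\psi(z,a^\psi)\in(0,\infty)$. Let $\|\cdot\|_C$ be the gauge of $C-C$, and let $P_C$ be the path length in this gauge. For a ball, and for the simplex in $\ell_1$, $P_C$ is $P$ divided by the diameter.

**Corollary 16 (Dynamic Regret for $\phi$-Convex $\psi$).** For every $\delta>0$ there is a strategy such that, for all $z_t\in C$,
$$\operatorname{regret}(z_1,\dots,z_T)\lesssim\inf_{\eta>0}\frac1\eta\Big((1+P_C)R+\sum_{t=1}^T\phi^\star(\eta\|e_t\|)\Big)+\delta\sum_{t=1}^T\|e_t\|.$$
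If $C$ has nonempty interior, or if $E$ is finite-dimensional, one may take $\delta=0$.

This extends (1) to moving comparators and optimizes it over $\eta$ in hindsight. It involves neither $\partial\psi(z_t)$ nor the dual iterates, so it stays finite for the negative entropy on the boundary of the simplex.

### 6.3 $\Theta$ is the Matrix Variance

Let $E$ be the symmetric $n\times n$ matrices with the trace norm, so that $E^*$ carries the operator norm. Put $L=\ln(2n)$.

**Corollary 17 (Dynamic Regret for Matrices).** The error functional
$$\Theta(e)=\max\Big\{2\sqrt L\,\Big\|\sum_te_t^2\Big\|^{1/2},\ 4L\max_t\|e_t\|\Big\}$$
has a potential in closed form. On density matrices, $S_\Theta$ therefore has regret $\lesssim\Theta^{[k]}(e)$ with $k=1+\lfloor P/2\rfloor$.

**Remark 18.** Diagonal matrices give the probability simplex, with $\max_i\sum_te_{t,i}^2$ in place of $\sum_t\|e_t\|_\infty^2$. The potential is the second-order exponential potential used for static regret by Steinhardt and Liang (2014) and, for matrices, by Foster et al. (2018).

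## 7 Online Monotone Optimization

Meng and Liu (2021) also let the adversary return a monotone operator $M_t$ instead of a loss. They show that their generalized regret $\operatorname{regret}^nz_t$ in round $t$ is at most $\langle x_t^*,x_t-z_t\rangle$ for $x_t^*\in M_tx_t$. Our proof bounds the sum of these linear terms for arbitrary vectors $x_t^*$. All upper bounds of Sections 5 and 6 therefore hold for $\sum_t\operatorname{regret}^nz_t$.

## 8 Conclusions and Future Work

We have shown that a static optimistic bound, however it depends on the nonzero errors, yields a dynamic bound for all path lengths at the cost of an absolute constant. On balls in UMD spaces this gives the smallest bound that is invariant under sign changes of the errors, up to a multiple of the UMD constant.

Our constants are large and have not been optimized. The potentials of Sections 6.2 and 6.3 are explicit, but that of Section 6.1 is defined by a supremum, and we make no claim about computing it efficiently. We also leave open whether the maximum over intervals in $\Theta^{[k]}$ can be replaced by the comparator's own segmentation, as Pasteris et al. (2024) do for bounds of order $\sqrt T$.

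## Appendix A. Proof of Lemma 6

Let $f$ be simple and put $m_t=\mathbb E[f_t\mid\mathcal F_{t-1}]$. Give the strategy of Definition 2 the estimates $m_t$ and the losses $x_t^*=m_t-f_t$, so that $e_t=f_t$. Since $x_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E\langle x_t^*,x_t\rangle=0$. Taking the supremum over $z\in\mathbb B$ and then expectations gives $\mathbb E\|M(f)\|\le\mathbb E\,\Theta(f)$, which implies (2).

Now assume (2). Put $\Gamma=c/2+\Theta^2/(2c)$ and
$$V_c(y;e):=\sup_f\ \mathbb E\big[\|y+M(f)\|-\Gamma(e,f)\big].$$
The supremum is over simple sequences, including the empty one.

The empty sequence gives $V_c(y;e)\ge\|y\|-c$ when $\Theta(e)\le c$. By (E2), the AM–GM inequality and (2),
$$\mathbb E\,\Gamma(e,f)\ge\mathbb E\,\Gamma(f)\ge\big(\mathbb E\,\Theta(f)^2\big)^{1/2}\ge\mathbb E\|M(f)\|.$$
Hence $V_c(y;e)\le\|y\|$, and (P2) holds. Each function under the supremum satisfies (P1), so $V_c$ does too.

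For (P3), let the first term of $f$ be $h$ with probability $s\in(0,1)$ and $0$ otherwise. Continue on the two events with arbitrary simple sequences, padded by zeros to a common length. By (E1), optimizing the two continuations gives
$$V_c(y;e)\ge s\,V_c\big(y+(1-s)h;(e,h)\big)+(1-s)\,V_c(y-sh;e).$$
For $w\in\partial V_c(y;e)$ we have $V_c(y-sh;e)\ge V_c(y;e)-s\langle h,w\rangle$. Substituting and dividing by $s$ gives
$$V_c\big(y+(1-s)h;(e,h)\big)\le V_c(y;e)+(1-s)\langle h,w\rangle.$$
Now let $s\downarrow0$. ∎

## Appendix B. Proof of Lemma 7

By (P2) and $C\subset\mathbb B$, the objective in (3) is at least $4\|u\|-15H-\|\widehat x_t^*\|$. It is weak\* lower semicontinuous, so it has a minimizer by the Banach–Alaoglu theorem.

All its terms are convex and norm continuous. The subdifferential sum rule therefore gives $w_{t,j}$ and $x_t\in E^{**}$ as in (3).

As a subgradient of $\chi_C^\star$, the point $x_t$ satisfies $\langle h,x_t\rangle\le\chi_C^\star(h)$ for all $h\in E^*$, with equality at $h=-\widehat x_t^*-u_t$. A weakly compact convex set is weak\* closed in $E^{**}$, so separation gives $x_t\in C$. The equality gives $\langle\widehat x_t^*+u_t,x_t-z\rangle\le0$ for $z\in C$. Finally, $\widehat x_t^*+u_t=x_t^*+v_t$. ∎

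## Appendix C. Proof of Lemma 8

Put
$$q_j=\frac{\exp(\alpha_jX_j)}{\exp(\alpha_jX_j)+\exp(\alpha_jF_{j+1})}\quad(j<J),\qquad q_J=1,\qquad\pi_j=\prod_{i<j}(1-q_i).$$
The chain rule gives $\lambda_j=\pi_jq_j$, which defines a probability vector. Clearly $F(0)=0$. We also have $F_j\ge\max\{X_j,F_{j+1}\}-(\ln2)/\alpha_j$, and
$$\sum_j\frac{\ln2}{\alpha_j}\le160H\ln2\sum_{j\ge0}(j+1)(j+2)2^{-j}=2560H\ln2\le1775H.$$
This proves the lower bound on $F$.

Now evaluate all quantities at $X+sG$ for $s\in[0,1]$, and let a dot denote $d/ds$. The number $\dot F_{j+1}$ is a convex combination of $G_{j+1},\dots,G_J$, so $|G_j-\dot F_{j+1}|\le88c_j$. Moreover,
$$\dot q_j=\alpha_jq_j(1-q_j)(G_j-\dot F_{j+1})\qquad(j<J).$$
Hence $\ln q_j$ and $\ln(1-q_j)$ change at rate at most $88\alpha_jc_j$. Since $\sum_j\alpha_jc_j\le1/160$ and $88/160<\ln2$, we obtain
$$\lambda_j/2\le\lambda_j(s)\le2\lambda_j\qquad\text{for all }j\text{ and }s.$$
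Integrating $\dot F=\langle\lambda(s),r-20b\rangle$ gives the first inequality.

For the second, regard $\lambda(s)$ as a function of $q$. Varying $q_j$ moves mass at rate $\pi_j$ between level $j$ and the levels $i>j$. All of these have scale at most $c_j$, so $\sum_ic_i|\partial\lambda_i/\partial q_j|\le2c_j\pi_j$. Since $\pi_{j+1}\dot F_{j+1}=\sum_{i>j}\lambda_i(s)G_i$,
$$\pi_j|\dot q_j|\le\alpha_j\big(\lambda_j(s)|G_j|+\pi_{j+1}|\dot F_{j+1}|\big)\le\alpha_j\sum_i\lambda_i(s)|G_i|\le2\alpha_j\langle\lambda,r+20b\rangle.$$
Therefore
$$\sum_ic_i|\dot\lambda_i|\le4\sum_j\alpha_jc_j\,\langle\lambda,r+20b\rangle\le\frac1{40}\langle\lambda,r+20b\rangle.$$
Integrating over $s$ finishes the proof. ∎

## Appendix D. Proof of Corollary 13

Conditions (E1) and (E3) are clear, and (E2) follows from Jensen's inequality.

Let $f$ be simple, and put $m_t=\mathbb E[f_t\mid\mathcal F_{t-1}]$ and $d_t=f_t-m_t$. Take signs $\varepsilon_t$ independent of the filtration. Reveal $\varepsilon_t$ after $\mathcal F_{t-1}$ and before $\mathcal F_t$. Then
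$$\varepsilon_1m_1,\ \varepsilon_1d_1,\ \varepsilon_2m_2,\ \varepsilon_2d_2,\ \dots$$
is a martingale difference sequence with sum $\sum_t\varepsilon_tf_t$. The signs $1,\varepsilon_1,1,\varepsilon_2,\dots$ are predictable for it. Hence
$$\mathbb E\|M(f)\|^2\le\mathbb E\Big\|\sum_t(\varepsilon_tm_t+d_t)\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_t\varepsilon_tf_t\Big\|^2\le2\beta^2\,\mathbb E\,\mathcal R(f)^2.$$
The first step is Jensen's inequality in the signs, and the second is (9). The third is the Khintchine–Kahane inequality $\mathbb E\|\sum_t\varepsilon_te_t\|^2\le2\mathcal R(e)^2$ (Latała and Oleszkiewicz, 1994). Thus (2) holds, and Lemma 6 and Theorem 10 apply.

Let $C=a+\rho\mathbb B$. By (E2), the maximum in $\mathcal R^{[k]}(e)$ is attained by a partition of $[1,T]$ into at most $k$ intervals. Sequences that are constant on each interval have path length at most $2\rho(k-1)\le P$. Optimizing over them gives $\operatorname{Rad}(e,P)\ge\rho\,\mathcal R^{[k]}(e)$. ∎

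## Appendix E. Proof of Corollary 16

Replace $\psi$ by $B_\psi(\cdot,a^\psi)$. This affine change preserves $\phi$-convexity. It gives $\psi^\star(0)=0$ and $\chi_C^\star-R\le\psi^\star\le\chi_C^\star$.

If $x$ attains the supremum in $\psi^\star(y)$, then
$$\psi^\star(y+h)=\psi^\star(y)+\sup_{x'\in C}\big[\langle h,x'\rangle-B_\psi(x',y)\big]\le\psi^\star(y)+\langle h,x\rangle+\phi^\star(\|h\|).\tag{10}$$
Since $\phi>0$ on $(0,\infty)$, we have $\phi^\star(s)=o(s)$ as $s\downarrow0$. So $\psi^\star$ is differentiable at $y$, with gradient $x$.

Suppose first that $C$ has nonempty interior. Then $\|\cdot\|_C$ is an equivalent norm, with dual norm $|y|=\chi_C^\star(y)+\chi_C^\star(-y)$. We apply Theorem 10 in this norm, with $\rho=1$. Define
$$\Theta(e)=4R\inf\Big\{s>0\ \Big|\ \sum_t\phi^\star(\|e_t\|/s)\le R\Big\},$$
$$V_c(y;e)=\frac1\gamma\Big(\psi^\star(\gamma y)+\psi^\star(-\gamma y)-2\sum_t\phi^\star(\gamma\|e_t\|)\Big),\qquad\gamma=\frac{4R}c.$$
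The conditions are checked as follows.

- (E1) and (E2) are clear.
- (P1) holds because $\psi^\star$ is a conjugate and the gradient of $V_c$ lies in $C-C$.
- (P2) holds because $\Theta(e)\le c$ implies $\sum_t\phi^\star(\gamma\|e_t\|)\le R$, by lower semicontinuity of $\phi^\star$.
- (P3) is (10) applied twice.
- For (E3), take $c>\Theta(h)$. The gradient of $V_c(\cdot\,;\varnothing)$ vanishes at $0$, so (P2) and (P3) give $|h|-c\le V_c(h;h)\le0$.

Given $\eta>0$, put $\mu=1+\sum_t\phi^\star(\eta\|e_t\|)/R$, which we may assume finite. Convexity gives $\sum_t\phi^\star(\eta\|e_t\|/\mu)\le R$, so $\Theta(e)\le4R\mu/\eta$. Applying this on each interval yields
$$\Theta^{[k]}(e)\le\frac4\eta\Big(kR+\sum_t\phi^\star(\eta\|e_t\|)\Big).$$
Since $k\le1+P_C$, the claim follows with $\delta=0$. In finite dimension, apply the same argument in the affine hull of $C$.

In general, $|\cdot|$ is a continuous seminorm that need not dominate $\|\cdot\|$. The proof of Theorem 10 needs more than this only for coercivity in Lemma 7. Adding $\delta\|u\|$ to the objective in (3) restores coercivity. The decision becomes
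$$x_t=5\sum_j\lambda_{t,j}w_{t,j}+\delta\xi_t,\qquad\|\xi_t\|\le1,\quad\langle u_t,\xi_t\rangle=\|u_t\|.$$
As $\langle v_t,\delta\xi_t\rangle\ge-\delta\|e_t\|$, inequality (7) loses at most $\delta\sum_t\|e_t\|$. The rest of the proof is unchanged. ∎

## Appendix F. Proof of Corollary 17

Conditions (E1) to (E3) are clear. Put $\gamma=2L/c$ and $A_\pm=\pm\gamma y-\gamma^2\sum_te_t^2$, and define
$$V_c(y;e)=\frac1\gamma\ln\frac N{2n},\qquad N=\operatorname{tr}\exp A_++\operatorname{tr}\exp A_-.$$
This function is convex. Its gradient $w=(\exp A_+-\exp A_-)/N$ has trace norm at most $1$, which gives (P1).

If $\Theta(e)\le c$, then $\gamma\|\sum_te_t^2\|\le c/2$, and $L/\gamma=c/2$. The largest eigenvalue among $A_+$ and $A_-$ lies between $\gamma\|y\|-\gamma^2\|\sum_te_t^2\|$ and $\gamma\|y\|$. This gives (P2).

If $\Theta(e,h)\le c$, then $\gamma\|h\|\le1/2$. Since $\exp(s-s^2)\le1+s$ for $|s|\le1/2$, the Golden–Thompson inequality gives
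$$\operatorname{tr}\exp\big(A_\pm\pm\gamma h-\gamma^2h^2\big)\le\operatorname{tr}\big[\exp(A_\pm)(\mathrm{Id}\pm\gamma h)\big].$$
The two right-hand sides add up to $N(1+\gamma\langle h,w\rangle)$. Taking logarithms and using $\ln(1+s)\le s$ gives (P3). Theorem 10 now applies with $a=0$ and $\rho=1$. ∎
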